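\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}

\title{Supervision on Non-Hard-Labeled Classes\\ Is Almost as Informative as True Soft Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a hard label, the true label distribution splits into the confidence of that label and the normalized distribution over the non-hard-labeled classes. Both parts are needed to reconstruct it. We show that, when many classes are plausible, the second part alone is nearly sufficient for learning. First, suppose that no class has probability above $\beta$. A simple randomized swap then turns this supervision into the true soft label with a few classes erased completely at random, up to an exponentially small error. On $n$ instances with $\beta\log n\to0$, it can simulate $(1-o(1))\beta^{-1}\log\frac{1}{\beta\log n}$ independent annotators per instance, and the leading constant is optimal. The confidence cannot simulate two. Second, we determine minimax rates for agnostic classification, now allowing a few dominant classes. With complexity $d$ and approximation error $\alpha>0$, true soft labels give the rate $\sqrt{\alpha d/n}+d/n$. The non-hard-labeled distribution gives the same rate plus $e^{-\Theta(1/\beta)}\min\{\alpha,\sqrt{d/n}\}$, and this extra term is unavoidable. The confidence, even together with a complete ranking of the classes, leaves the hard-label rate $\sqrt{d/n}$ unchanged.
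\end{abstract}

\section{Introduction}

When new instances are expensive and a label cannot be drawn twice, one may still be able to ask an expert for something beyond the hard label. Sugiyama and Uchida \cite{su} studied what to ask for. They mix the hard label with an additional distribution, and split the Kullback--Leibler (KL) error of the mixture into two terms. One vanishes when the additional distribution has the correct proportions on the non-hard-labeled classes. The other vanishes when the mixing coefficient reproduces the true probability of the hard label, which we call its \emph{confidence}. They conclude that the non-hard-labeled classes are the essential part of additional supervision.

Their decomposition leaves this conclusion open as a statistical claim. Their excess risk bound tends to zero only if both terms do, so it still requires the confidence. It also concerns one way of using the supervision, and has no accompanying lower bound. We therefore ask two questions about all possible procedures.

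\textbf{RQ1: Without the confidence, how much of the soft label does the non-hard-labeled distribution provide?}
Additional supervision is meant to replace repeated annotation, so a natural measure is the number of independent annotators that it can replace.

\textbf{RQ2: Which kinds of additional supervision change the best achievable generalization error?}
The answer should cover hypothesis classes that do not contain the Bayes classifier.

The difficulty in both questions is that the class whose probability is hidden is itself drawn from the unknown label distribution. Likely classes are hidden more often than unlikely ones, and each instance is seen only once.

\textbf{Answer for RQ1.}
This selection effect can be removed almost exactly. Suppose that every class has probability at most $\beta$. We hide the hard label inside a random set of classes whose law is within $e^{-\rho/\beta}$ of independent erasure at rate $\rho$, whatever the label distribution (Theorem~\ref{thm:swap}). From this we obtain a sharp threshold (Theorem~\ref{thm:annot}). When $\beta\log n\to0$, the number of annotators that can be simulated on $n$ instances, for label sets of every size, is
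\[
(1+o(1))\,\frac1\beta\,\log\frac{1}{\beta\log n}.
\]
Below this threshold, any method designed for multiple annotators can be run on the simulated labels with asymptotically the same output distribution.

\textbf{Answer for RQ2.}
We construct an exactly unbiased comparison of any two classes that uses no confidence. Its magnitude is at most a constant times the true probability gap, up to an exponentially small correction (Lemma~\ref{lem:compare}). The resulting classifier attains the minimax rate of true soft labels, up to an exponentially small term that we prove necessary. In contrast, the confidence and the class ranking together are no better than hard labels in the minimax sense (Theorem~\ref{thm:rates}).

\section{Related Work}

\subsection{Learning from Full and Partial Soft Labels}

In knowledge distillation, the probabilities of the non-target classes are known as dark knowledge \cite{hinton}. Their contribution has been separated experimentally from that of the confidence \cite{furlanello}, and decoupled distillation \cite{dkd} uses essentially the same KL decomposition as \cite{su}. Menon et al.\ \cite{menon} showed that true soft labels reduce the variance of the empirical risk, and Morad et al.\ \cite{morad} analyzed their effect on stochastic gradient descent. These guarantees use the full probability vector or an estimate of it.

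The closest minimax analysis is by Zhao and Zhu \cite{zz}. They compare hard labels, confidences and full soft labels for estimating a conditional distribution on a finite input space. There the confidence improves the rate, because inputs recur and their probabilities can be collected one at a time. We allow inputs that never recur, and we treat the complementary supervision, which they do not consider. Our rates for hard and true soft labels are variants of classical rates \cite{dl} and serve as benchmarks.

\subsection{Multiple Annotators and Comparison of Experiments}

Collins et al.\ \cite{collins} found empirically that rich labels from a few annotators can substitute for many hard labels. Cheng et al.\ \cite{cheng} studied the statistical value of multiple labelers. Our notion of substitution is Le Cam's deficiency \cite{lecam}. The same notion underlies sample amplification \cite{agsv,aghsv}, where a large sample is enlarged without side information. Here the sample has size one, and the side information depends on it.

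\subsection{Tools Used in the Proofs}

The selection rule inside our swap is that of sequential Poisson, or priority, sampling \cite{ohlsson,dlt}. Minimizing the worst pairwise comparison is a known principle in robust estimation \cite{ac}, and we analyze it by offset symmetrization \cite{lrs}. The lower bounds use Assouad's method and standard Hellinger inequalities \cite{tsybakov}. They also use a size-biased version of the familiar fact that a parity is hidden when one of its bits is missing.

\section{Formulation}
\label{sec:form}

Let $\Y=\{1,\dots,K\}$. For a distribution $p$ on $\Y$, write $p_j$ for the probability of class $j$ and $p(A)=\sum_{j\in A}p_j$. Let $p_{\neq y}$ be $p$ conditioned on $\Y\setminus\{y\}$. For an instance $\bm x$ with true label distribution $p=p_*(\cdot|\bm x)$, the learner observes a hard label $Y\sim p$ and one of the following.
\begin{center}
\begin{tabular}{ll}
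\toprule
Type & Additional supervision\\
\midrule
Hard & none\\
Conf & the confidence $p_Y$ and the ranking of all classes by $p$ (ties broken by index)\\
NHL & the distribution $q=p_{\neq Y}$ over the non-hard-labeled classes\\
Soft & the true soft label $p$\\
\bottomrule
\end{tabular}
\end{center}
NHL is the ideal additional supervision of \cite{su}. Conf determines the top-1 and top-2 other classes used in their experiments.

\textbf{Simulation.}
For $\beta\in(0,1)$, let $\Delta_\beta=\{p:\max_jp_j\le\beta\}$. A \emph{simulator} is a randomized map, not depending on $p$, from the observation to a target kind of supervision. Its \emph{error} is the supremum over $p\in\Delta_\beta$ of the total variation distance $\TV$ between the law of its output and the law of the target. For $n$ instances, the simulator may process the $n$ independent observations jointly, and the supremum is over all $n$ label distributions.

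We use two targets. The first is \emph{$m$ annotators}, meaning $m$ independent labels from $p$ for each instance. The second is the \emph{$\rho$-erased soft label} $(E,p^E)$. Here $E$ contains each class independently with probability $\rho$, and $p^E$ is $p$ conditioned on $\Y\setminus E$ (a null symbol if $p(E)=1$).

\textbf{Classification.}
For classification we also allow dominant classes. Fix an integer $h\ge2$ and $\gamma\in(0,1)$. For $\beta\le B\le1$, let $\Delta(B,\beta)$ be the set of $p$ such that
\[
\max_jp_j\le B,\qquad |\{j:p_j>\beta\}|\le h,\qquad \sum_{j:\,p_j\le\beta}p_j\ge\gamma .
\]
Thus $\Delta(\beta,\beta)=\Delta_\beta$, while $\Delta(1,\beta)$ describes a few likely classes followed by a long tail.

Let $\F$ be a class of functions $\mathcal X\to\Y$, let $R(f)=\Pr(f(\bm X)\ne Y)$, and let $R^*$ be the Bayes risk. We assume the usual measurability conditions and that $R$ has a minimizer $f_\F$ in $\F$. For $0<\alpha\le B$, the minimax excess risk of a supervision type $\mathrm S$ is
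\[
\M_{\mathrm S}=\inf_{\hat f}\ \sup_{p_*}\ \big\{\E R(\hat f)-R(f_\F)\big\}.
\]
The infimum is over all learners, possibly randomized or with output outside $\F$, that receive $n$ i.i.d.\ examples of type $\mathrm S$. The supremum is over joint distributions with $p_*(\cdot|\bm x)\in\Delta(B,\beta)$ for all $\bm x$ and $R(f_\F)-R^*\le\alpha$. For $\alpha=B$ the last condition always holds.

\section{Theoretical Analysis}

Both positive results rest on one identity. For any finite vector $v$ and $\theta>0$, differentiating $\prod_j(1-sv_j)$ in $s$ gives
\begin{equation}
\sum_j v_j\int_0^\theta\prod_{l\ne j}(1-sv_l)\,ds=1-\prod_j(1-\theta v_j).
\label{eq:key}
\end{equation}
The $j$th integral does not involve $v_j$, yet the $v$-weighted sum of the integrals is almost exactly one when $\theta v_j\le1$ for all $j$ and $\theta\sum_jv_j$ is large. This fits our setting, in which coordinate $j$ is hidden with probability proportional to $v_j$.

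\subsection{Information in the Non-Hard-Labeled Classes}
\label{sec:info}

Given $(Y,q)$ and $\rho\in(0,1)$, the \emph{swap simulator} proceeds as follows.
\begin{enumerate}
\item Draw a set $E_0$ containing each class independently with probability $\rho$.
\item If $Y\in E_0$, set $E=E_0$. Otherwise draw independent uniform $U_j\in[0,1]$, let $J$ minimize $U_j/q_j$ over $j\in E_0$ with $q_j>0$, and set $E=(E_0\setminus\{J\})\cup\{Y\}$. If there is no such $j$, set $E=E_0\cup\{Y\}$.
\item Output $E$ and $q$ conditioned on $\Y\setminus E$.
\end{enumerate}
Since $Y\in E$, the output equals $(E,p^E)$. The procedure takes $O(K)$ steps and does not use $\beta$. The following theorem, proved in Appendix~\ref{app:swap}, shows that the law of $E$ barely depends on $p$.

\begin{theorem}
\label{thm:swap}
For all $\beta,\rho\in(0,1)$, the swap simulator produces the $\rho$-erased soft label with error at most $e^{-\rho/\beta}$. If $K>1/\beta$, every simulator based on NHL has error at least $(1-\rho)^{1+1/\beta}$.
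\end{theorem}

The two exponents are asymptotically equal as $\rho,\beta\to0$. If $\rho=\beta\log(n/\delta)<1$, an entire dataset is converted with error at most $\delta$, and the erased soft labels lose expected probability mass $\rho$.

We next determine how many annotators this supervision can replace. The proof is in Appendix~\ref{app:annot}.

\begin{theorem}
\label{thm:annot}
Consider any sequence of parameters with $n\ge3$ and $\beta\log n\to0$. Put $\Lambda=\log\frac1{\beta\log n}$ and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $m\le(1-\varepsilon)\Lambda/\beta$, then $m$ annotators can be simulated from NHL on $n$ instances with error $o(1)$, uniformly in $K$.
\item[(ii)] If $m\ge(1+\varepsilon)\Lambda/\beta$ and $K\ge\beta^{-3}$, every simulator based on NHL has error at least $1/2-o(1)$.
\item[(iii)] If $m\ge2$ and $K\ge\beta^{-3}$, every simulator based only on hard labels and their confidences has error $1-o(1)$.
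\end{enumerate}
\end{theorem}

The threshold has a coupon-collector interpretation. With $1/\beta$ equally likely classes, $m$ labels cover every class with probability roughly $\exp(-e^{-m\beta}/\beta)$, which equals $1/n$ at $m=\Lambda/\beta$. Simulation thus works as long as every instance has a class that no annotator mentions, where the hard label can be hidden.

\subsection{Generalization Error Analysis}
\label{sec:gen}

For classification we can use \eqref{eq:key} directly to compare two classes. For a nonnegative vector $v$, let $v_{(h+1)}$ be its $(h+1)$th largest entry, and let $v_{-A}$ be $v$ with the coordinates in $A$ deleted. Define
\[
\psi(v)=\int_0^{1/v_{(h+1)}}\prod_j(1-sv_j)\,ds,
\qquad
\zeta(v)=\sum_jv_j\,\psi(v_{-\{j\}})-1 .
\]
For distinct classes $a,b$, define two statistics of $(Y,q)$:
\begin{align*}
D^0_{ab}&=\one_{[Y\notin\{a,b\}]}\,(q_b-q_a)\,\psi(q_{-\{a,b,Y\}}),\\
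D_{ab}&=D^0_{ab}-\big(\one_{[Y=b]}-\one_{[Y=a]}\big)\,\zeta(q_{-\{a,b\}}).
\end{align*}
Set $D^0_{aa}=D_{aa}=0$. Both statistics are antisymmetric in $(a,b)$.

In this section and Appendix~\ref{app:gen}, the positive constants $c,C,\beta_0$ depend only on $(h,\gamma)$, and $\kappa=e^{-\gamma/(3\beta)}$. The next lemma is proved in Appendix~\ref{app:compare}.

\begin{lemma}
\label{lem:compare}
Let $\beta\le\beta_0$ and $p\in\Delta(B,\beta)$. Both statistics are well defined, and
\begin{align*}
\E D_{ab}&=p_b-p_a, & |D_{ab}-D^0_{ab}|&\le\kappa\,\one_{[Y\in\{a,b\}]},\\
|D^0_{ab}|&\le C|p_b-p_a|, & |\E D^0_{ab}-(p_b-p_a)|&\le\kappa\,|p_b-p_a|.
\end{align*}
\end{lemma}

Given the sample $(\bm x_i,y_i,q^{(i)})_{i\le n}$, we choose the classifier whose worst comparison is smallest:
\begin{equation}
\hat f\in\operatorname*{arg\,min}_{f\in\F}\ \max_{g\in\F}\ \widehat D(f,g),
\qquad
\widehat D(f,g)=\frac1n\sum_{i=1}^nD_{f(\bm x_i)\,g(\bm x_i)}(y_i,q^{(i)}).
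\label{eq:learner}
\end{equation}
The same rule can be run with $D^0$. Neither version has a mixing coefficient.

Let $\Pi_\F(N)$ be the largest number of labelings that $\F$ induces on $N$ points. Call $\F$ \emph{$d$-rich} if there are disjoint infinite sets $\mathcal X_1,\dots,\mathcal X_d$ and labels $a_i\ne b_i$ with the following property. For every $\sigma\in\{\pm1\}^d$, some $f_\sigma\in\F$ equals $a_i$ on $\mathcal X_i$ when $\sigma_i=1$, and $b_i$ when $\sigma_i=-1$. The following theorem is proved in Appendices~\ref{app:prep} and~\ref{app:rates}.

\begin{theorem}
\label{thm:rates}
Let $\beta\le\beta_0$, $\beta\le B\le1$ and $0<\alpha\le B$.
\begin{enumerate}
\item[(i)] For every $\F$, with $t=n^{-1}\log\Pi_\F(2n)$,
\begin{align*}
\M_{\rm Soft}&\le C\big(\sqrt{\alpha Bt}+Bt\big),\\
\M_{\rm NHL}&\le C\big(\sqrt{\alpha Bt}+Bt+e^{-\gamma/(3\beta)}\min\{\alpha,\sqrt{Bt}\}\big),\\
\M_{\rm Conf}\le\M_{\rm Hard}&\le C\min\{B,\sqrt{Bt}\}.
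\end{align*}
The NHL bound is attained by \eqref{eq:learner}, using $D^0$ if $\alpha\le\sqrt{Bt}$ and $D$ otherwise.
\item[(ii)] For every $d$-rich $\F$, with $t=d/n\le1$ and $K\ge C/\beta$,
\begin{align*}
\M_{\rm Soft}&\ge c\big(\sqrt{\alpha Bt}+Bt\big),\\
\M_{\rm NHL}&\ge c\big(\sqrt{\alpha Bt}+Bt+e^{-C/\beta}\min\{\alpha,\sqrt{Bt}\}\big),\\
\M_{\rm Hard}\ge\M_{\rm Conf}&\ge c\min\{B,\sqrt{Bt}\}.
\end{align*}
\end{enumerate}
\end{theorem}

The two values of $t$ agree up to a constant for $d$-rich classes with $\log|\F|=O(d)$. A class defined by maximizing continuous scores on a Euclidean space is $d$-rich whenever it Natarajan-shatters $d$ points without ties. If its Natarajan dimension is $O(d)$, Natarajan's lemma \cite[Chapter 29]{ssbd} shows that the two values agree up to a factor $O(\log(nK))$.

The extra NHL term is at most $\sqrt{\alpha Bt}$ whenever $\max\{t,\alpha\}\ge\kappa^2$. For the classes above, NHL therefore has the rate of true soft labels unless both $t$ and $\alpha$ are exponentially small in $1/\beta$. For example, if $B=1$ and $\alpha\le t$, NHL and Soft have rate $t$, while Conf and Hard have rate $\sqrt t$. The exceptional regime does occur. For fixed $\beta$, $B=1$ and $\alpha=\sqrt t\to0$, NHL has rate $t^{1/2}$ and Soft has rate $t^{3/4}$.

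\section{Conclusion}

We gave a statistical form to the thesis that the non-hard-labeled classes carry the useful part of additional supervision. When many classes are plausible, their distribution simulates a sharply determined number of annotators and attains the agnostic rate of true soft labels up to an exponentially small term. The confidence of the hard label need not be supplied for either purpose, and it cannot achieve either on its own.

\appendix

\section{Proof of Section~\ref{sec:info}}

\subsection{Proof of Theorem~\ref{thm:swap}}
\label{app:swap}

\begin{proof}
\textbf{Upper bound.}
Let $\nu(A)=\rho^{|A|}(1-\rho)^{K-|A|}$. For fixed $p$ the output is a function of $E$, so it suffices to compare the law of $E$ with $\nu$.

Condition on $E_0=A$. With probability $p(A)$ the set is unchanged. If $Y=y\notin A$, then $q$ is proportional to $p$ on $A$, so $J$ minimizes $U_j/p_j$. For $p_j>0$, this variable has density $p_j$ on $[0,1/\beta]$. For $j\in A$, $y\notin A$ and $A'=(A\setminus\{j\})\cup\{y\}$, the probability of moving from $A$ to $A'$ is therefore at least
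\[
S(A,A'):=p_y\,p_j\int_0^{1/\beta}\prod_{l\in A\cap A'}(1-sp_l)\,ds .
\]
Put $S(A,A)=p(A)$, and $S=0$ for all other pairs. Then $S$ is symmetric, and $\nu(A)=\nu(A')$ whenever $S(A,A')>0$. Using \eqref{eq:key},
\begin{align*}
\Pr(E=A)&\ge\sum_{A'}\nu(A')S(A',A)=\nu(A)\sum_{A'}S(A,A')\\
&=\nu(A)\Big[p(A)+(1-p(A))\Big(1-\prod_{j\in A}(1-p_j/\beta)\Big)\Big]
\ge\nu(A)\Big[1-\prod_{j\in A}(1-p_j/\beta)\Big].
\end{align*}
The total variation distance is thus at most
\[
\sum_A\nu(A)\prod_{j\in A}(1-p_j/\beta)=\prod_{j\in\Y}(1-\rho p_j/\beta)\le e^{-\rho/\beta}.
\]

\textbf{Lower bound.}
Let $k=\lfloor1/\beta\rfloor+1\le K$. Draw $p$ uniformly from the distributions on $\{1,\dots,k\}$ with all entries in $(0,\beta)$. This is a nonempty relatively open subset of that simplex. Given $(Y,q)$, the value $p_Y$ has a continuous law, so any simulator outputs the vector $p$ with probability zero. The same then holds for some fixed $p$. The target satisfies $p^E=p$ with probability $(1-\rho)^k\ge(1-\rho)^{1+1/\beta}$.
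\end{proof}

\subsection{Proof of Theorem~\ref{thm:annot}}
\label{app:annot}

Throughout, $\Lambda\to\infty$ and $1/\beta=e^\Lambda\log n$.

\begin{proof}[Proof of (i)]
Let $\eta=\varepsilon/2$, $\tau=(1-\eta)\Lambda$ and $\rho=e^{-\tau}$. Then $m\le(1-\eta)\tau/\beta$.

First suppose that we have an exact $\rho$-erased soft label. For each $j\notin E$, independently draw a unit-rate Poisson process $\mathcal N_j$ conditioned to have a point in $[0,\tau]$. If $p^E_j>0$, place a mark $j$ at time $s/p^E_j$ for every $s\in\mathcal N_j$. Output the first $m$ marks, or arbitrary labels if there are no marks.

For the analysis, also draw $\mathcal N_j$ for $j\in E$, conditioned to have no point in $[0,\tau]$. Since $\rho=e^{-\tau}$, the $\mathcal N_j$ are unconditionally independent unit-rate Poisson processes. Placing marks at the times $s/p_j$ for all classes gives a unit-rate Poisson process whose successive marks are i.i.d.\ from $p$. In this process, no mark from $E$ occurs by time $\tau/\beta$. The other marks occur in the same order as in our simulation, because $p^E$ is proportional to $p$ outside $E$. The two lists of $m$ marks therefore agree, except with probability at most
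\[
\Pr\big(\mathrm{Poisson}(\tau/\beta)<m\big)\le e^{-\eta^2\tau/(2\beta)}.
\]
Now apply this procedure to the output of the swap simulator on each instance. By Theorem~\ref{thm:swap}, the total error is at most
\[
ne^{-\rho/\beta}+ne^{-\eta^2\tau/(2\beta)}=n^{1-e^{\eta\Lambda}}+n^{1-\eta^2\tau e^\Lambda/2}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\eta=\min\{\varepsilon/8,1/20\}$. Extra labels can be discarded, so we may take $m=\lceil(1+7\eta)\Lambda/\beta\rceil$. We construct two priors that NHL cannot distinguish but $m$ annotators can. In this proof, $c>0$ depends only on $\eta$, and inequalities hold for all sufficiently large $\Lambda$.

\textbf{Step 1: the priors.}
Let $u=e^{-2\Lambda}\ge\beta^2$ and $k=\lceil(1+2\eta)/(2u\beta)\rceil\le\beta^{-3}$. Under a base measure $\tilde\mu$, let $w_1,\dots,w_k$ be independent, equal to $1$ with probability $u/(1+u)$ and to $u$ otherwise. Put
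\[
W=\sum_jw_j,\qquad \overline W=\E_{\tilde\mu}W=\frac{2uk}{1+u}=\frac{1+2\eta+o(1)}\beta,\qquad \chi=(-1)^{|\{j:\,w_j=1\}|}.
\]
The label distribution is $p=w/W$, extended by zeros. Define $d\mu=(W/\overline W)\,d\tilde\mu$ and $d\mu_\pm=(1\pm\chi)\,d\mu$. For every $j$,
\begin{equation}
\E_{\tilde\mu}[\chi w_j\mid w_{-\{j\}}]=\pm\Big(\frac{1}{1+u}\cdot u-\frac u{1+u}\cdot1\Big)=0.
\label{eq:parity}
\end{equation}
Taking expectations and summing over $j$ shows that $\mu_\pm$ are probability measures. Under $\mu_\pm$, the probability of $w$ together with $Y=j$ is $(1\pm\chi)w_j\tilde\mu(w)/\overline W$. By \eqref{eq:parity}, the law of $(Y,w_{-\{Y\}})$ is the same under both priors. Hence so is the law of $(Y,q)$.

We have $W=ku+(1-u)N$, where $N$ is binomial with mean $\overline W/2$ under $\tilde\mu$. Chernoff's bound and $d\mu/d\tilde\mu\le k\le\beta^{-3}$ give
\begin{equation}
\mu\big(1\le\beta W\le1+3\eta\big)\ge1-e^{-c/\beta}.
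\label{eq:W}
\end{equation}
In particular, $\mu_\pm(p\notin\Delta_\beta)\le2e^{-c/\beta}$.

\textbf{Step 2: factorizing the posterior.}
Draw $w\sim\mu$ and a sequence $\bm y$ of $m$ labels from $p$, with class counts $N_j$. Let $T=G/W$, where $G$ is an independent $\mathrm{Gamma}(m-1,1)$ variable. The powers of $W$ cancel in the joint density of $(w,\bm y,T)$, which equals
\[
\frac{T^{m-2}}{\overline W\,(m-2)!}\ \tilde\mu(w)\prod_jw_j^{N_j}e^{-Tw_j}.
\]
Given $(\bm y,T)$, the weights are thus independent, and the odds of $w_j=1$ against $w_j=u$ are
\begin{equation}
u^{1-N_j}e^{-(1-u)T}.
\label{eq:odds}
\end{equation}
Guess that $w_j=1$ exactly when $N_j\ge2$. Let $e_j$ be the conditional probability, given $(\bm y,T)$, that this guess is wrong. The guessed parity $\hat\chi=(-1)^{|\{j:\,N_j\ge2\}|}$ depends only on $\bm y$, and
\begin{equation}
\E[\chi\hat\chi\mid\bm y,T]=\prod_j(1-2e_j).
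\label{eq:prod}
\end{equation}

\textbf{Step 3: the annotators detect the parity.}
Except with probability $e^{-c/\beta}$, the variable $G$ lies within a factor $1\pm\eta$ of $(1+7\eta)\Lambda/\beta$. Combining this with \eqref{eq:W} and $\eta\le1/20$, the event
\[
\mathcal G=\{(1+\eta)\Lambda\le T\le\tfrac32\Lambda\}
\]
has probability at least $1-2e^{-c/\beta}$. On $\mathcal G$, formula \eqref{eq:odds} gives $e_j\le2u^{1-N_j}e^{-(1+\eta)\Lambda}$ if $N_j\le1$, and $e_j\le ue^T\le e^{-\Lambda/2}$ if $N_j\ge2$. So on $\mathcal G$ every $e_j$ is at most $1/4$, and
\[
\sum_{j:\,N_j\le1}e_j\le2(ku+m)e^{-(1+\eta)\Lambda}=O(\Lambda e^{-\eta\Lambda}\log n).
\]
The expectation of $\sum_{j:N_j\ge2}e_j$ is the expected number of classes of weight $u$ that appear at least twice. Each such class has probability $u/W\le1/k$, so this expectation is at most $m^2/k=O(\Lambda^2e^{-\Lambda}\log n)$.

By Markov's inequality, with probability $1-o(1)$ the event $\mathcal G$ holds and $\sum_je_j=o(\log n)$. The product in \eqref{eq:prod} is positive on all of $\mathcal G$, and $1-2x\ge e^{-4x}$ for $0\le x\le1/4$. Therefore
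\[
\delta:=\E[\chi\hat\chi]\ge(1-o(1))\,n^{-o(1)}-2n^{-ce^\Lambda}=n^{-o(1)}.
\]

\textbf{Step 4: conclusion.}
Let $P_\pm$ be the law of $\bm y$ under $\mu_\pm$. The means of $\hat\chi$ under $P_+$ and $P_-$ differ by $2\delta$, so $\TV(P_+,P_-)\ge\delta$. The Hellinger affinity lies between $1-\TV$ and $\sqrt{1-\TV^2}$, and it multiplies over products. Hence
\[
1-\TV(P_+^{\otimes n},P_-^{\otimes n})\le(1-\delta^2)^{n/2}\to0,
\]
because $\sup_{n\ge3}(1-n^{-x})^{n/2}\to0$ as $x\downarrow0$.

Draw the $n$ label distributions independently from $\mu_+$, or independently from $\mu_-$. A simulator has the same output law in the two cases. If its error is $e_*$, that law is within $e_*+2ne^{-c/\beta}=e_*+o(1)$ of both $P_+^{\otimes n}$ and $P_-^{\otimes n}$. Thus $e_*\ge1/2-o(1)$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $k=\lceil1/\beta\rceil$. Independently for each instance, let $p$ be uniform on a uniformly random set of $k$ classes. The confidence is always $1/k$. Consider the event that the first two labels of the first instance are distinct and lie in its support. For true annotators it has probability $1-1/k$. A simulator must name a class of the support other than $Y$, and it does so with probability at most $2(k-1)/(K-1)\to0$.
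\end{proof}

\section{Proof of Section~\ref{sec:gen}}
\label{app:gen}

\subsection{Proof of Lemma~\ref{lem:compare}}
\label{app:compare}

\begin{proof}
Take $\beta_0\le\gamma/(2h+6)$, and let $v$ be $p$ with at most three coordinates deleted. The entries of $v$ other than its $h$ largest sum to at least $\gamma-(h+3)\beta\ge\gamma/2$. Thus $0<v_{(h+1)}\le\beta$, and for $0\le s\le1/v_{(h+1)}$,
\[
\Big|\prod_j(1-sv_j)\Big|\le Q(s):=(1+s)^he^{-\gamma s/2}.
\]
It follows that $\psi(v)$ is well defined and $|\psi(v)|\le\int_0^\infty Q\le C$.

Next, split each integral in $\zeta(p_{-\{a,b\}})$ at $1/\beta$, and apply \eqref{eq:key} to the parts over $[0,1/\beta]$. For small enough $\beta_0$ this gives
\[
|\zeta(p_{-\{a,b\}})|\le Q(1/\beta)+\int_{1/\beta}^\infty Q(s)\,ds\le\kappa .
\]
We also take $\beta_0$ small enough that $\kappa\le\beta\le1/4$.

For $x>0$ we have $\psi(xv)=\psi(v)/x$ and $\zeta(xv)=\zeta(v)$, so the unknown normalization $1-p_Y$ cancels. If $Y\notin\{a,b\}$, then $D^0_{ab}=(p_b-p_a)\psi(p_{-\{a,b,Y\}})$. If $Y\in\{a,b\}$, then $\zeta(q_{-\{a,b\}})=\zeta(p_{-\{a,b\}})$. Averaging over $Y\sim p$,
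\[
\E D^0_{ab}=(p_b-p_a)\big(1+\zeta(p_{-\{a,b\}})\big),
\qquad
\E[D_{ab}-D^0_{ab}]=-(p_b-p_a)\,\zeta(p_{-\{a,b\}}).
\]
All four claims follow.
\end{proof}

\subsection{Preparation for the Proof of Theorem~\ref{thm:rates}}
\label{app:prep}

The first lemma converts a comparison statistic into a risk bound.

\begin{lemma}
\label{lem:upper}
Let $D_{ab}$ be any statistic of the supervision that is antisymmetric in $(a,b)$. Suppose that, for all $p\in\Delta(B,\beta)$ and some $L>0$, $V\ge0$ and $\kappa_0\in[0,1/4]$,
\[
|D_{ab}|\le L,\qquad \E D_{ab}^2\le L|p_b-p_a|+V,\qquad |\E D_{ab}-(p_b-p_a)|\le\kappa_0|p_b-p_a|.
\]
Then, with $t=n^{-1}\log\Pi_\F(2n)$, the rule \eqref{eq:learner} satisfies
\[
\E R(\hat f)-R(f_\F)\le C\big(\sqrt{(\alpha L+V)t}+Lt+\kappa_0\alpha\big).
\]
\end{lemma}

\begin{proof}
The case $t=0$ is trivial. Let $P$ and $P_n$ denote population and sample means. Put $G_f=D_{f(\bm x)f_\F(\bm x)}$ and $\mathcal E(f)=R(f)-R(f_\F)\ge0$.

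If a class of bounded functions $\varphi$ has at most $\Pi_\F(2n)$ patterns on any $2n$ observations, then for every $\eta>0$,
\begin{equation}
\E\sup_\varphi\big[(P-P_n)\varphi-\eta(P+P_n)\varphi^2\big]\le t/\eta.
\label{eq:offset}
\end{equation}
To see this, replace $P$ by an independent sample using Jensen's inequality, and exchange the two samples coordinatewise with random signs $\sigma_i$. Since $\E e^{\eta\sigma_i(x-x')}\le e^{\eta^2(x^2+x'^2)}$, the exponential of $\eta n$ times the symmetrized bracket has mean at most one for each pattern. Bounding the maximum of these exponentials by their sum proves \eqref{eq:offset}.

For $0<\theta\le1/(4L)$, let $Z=\sup_f[(P-P_n)G_f-\theta PG_f^2]$. The bracket equals
\[
\Big[(P-P_n)G_f-\frac\theta4(P+P_n)G_f^2\Big]+\frac\theta2\Big[(P-P_n)(-G_f^2)-\frac12(P+P_n)G_f^2\Big].
\]
Using $G_f^2\ge G_f^4/L^2$ in the last term and applying \eqref{eq:offset} twice, we get $\E Z\le4t/\theta+\theta L^2t\le5t/\theta$.

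Comparing both labels with the Bayes label gives $\E|p_*(f(\bm X)|\bm X)-p_*(f_\F(\bm X)|\bm X)|\le\mathcal E(f)+2\alpha$. Hence, for all $f\in\F$,
\[
\widehat D(f,f_\F)\ge PG_f-\theta PG_f^2-Z\ge\tfrac12\mathcal E(f)-\Gamma,
\qquad
\Gamma:=Z+2\kappa_0\alpha+\theta(2\alpha L+V).
\]
By antisymmetry, $\max_g\widehat D(f_\F,g)\le\Gamma$. The definition of $\hat f$ now yields
\[
\tfrac12\mathcal E(\hat f)-\Gamma\le\widehat D(\hat f,f_\F)\le\max_g\widehat D(\hat f,g)\le\max_g\widehat D(f_\F,g)\le\Gamma .
\]
Thus $\mathcal E(\hat f)\le4\Gamma$. Take expectations and choose $\theta=\min\{1/(4L),\sqrt{t/(2\alpha L+V)}\}$.
\end{proof}

The second lemma is Assouad's method with a new label distribution at each input. Write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Recall that $\TV\le H$ and that $H^2$ is subadditive over products.

\begin{lemma}
\label{lem:lower}
Let $\F$ be $d$-rich and $t=d/n$. For $\sigma=\pm1$, let $\mu_\sigma$ be a prior on those $p\in\Delta(B,\beta)$ with $p_j\le\min\{p_1,p_2\}$ for all $j\ge3$. Let $Q_\sigma$ be the law of the hard label and the supervision of type $\mathrm S$ when $p\sim\mu_\sigma$. Suppose that
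\[
\E_{\mu_\sigma}[\sigma(p_1-p_2)]=g>0,\qquad
\E_{\mu_\sigma}[(\sigma(p_2-p_1))_+]\le\alpha/2,\qquad
H^2(Q_+,Q_-)\le t/4 ,
\]
where the last bound holds under every renaming of the classes. Then $\M_{\mathrm S}\ge g/4$.
\end{lemma}

\begin{proof}
Choose $M$ points in each $\mathcal X_i$, and let $\bm X$ be uniform on these $dM$ points. Within $\mathcal X_i$, rename the classes so that $a_i,b_i$ become $1,2$. Draw $\sigma\in\{\pm1\}^d$ uniformly. At each chosen point of $\mathcal X_i$, draw $p_*(\cdot|\bm x)$ independently from $\mu_{\sigma_i}$.

As $M\to\infty$, the $n$ training inputs and an independent test input $\bm X_0$ are distinct with probability tending to one. Up to $o(1)$ in total variation, we may therefore draw a fresh $p$ for each of these $n+1$ inputs. In that experiment, flipping one $\sigma_i$ changes the law of the sample by at most $(n/d)H^2(Q_+,Q_-)\le1/4$ in $H^2$, and so by at most $1/2$ in $\TV$. Hence every learner has $\Pr(\hat f(\bm X_0)\ne f_\sigma(\bm X_0))\ge1/4$.

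Given $\sigma$ and $\bm X_0$, the test label distribution is independent of $\hat f$. The mean probability of $f_\sigma(\bm X_0)$ exceeds that of every other label by at least $g$. Therefore, averaging over the construction,
\[
\E[R(\hat f)-R(f_\F)]\ge\E[R(\hat f)-R(f_\sigma)]\ge g/4-o(1).
\]
Finally, given $\sigma$, the quantity $R(f_\sigma)-R^*$ is an average of $dM$ independent $[0,1]$-valued variables of mean at most $\alpha/2$. So $R(f_\F)-R^*\le\alpha$ with probability $1-o(1)$. Discarding the other outcomes and letting $M\to\infty$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}
\label{app:rates}

\begin{proof}[Proof of (i)]
Apply Lemma~\ref{lem:upper} with the following choices. The NHL rows follow from Lemma~\ref{lem:compare} and $\kappa\le\beta\le B$.
\begin{center}
\begin{tabular}{llccc}
\toprule
Type & Statistic & $L$ & $V$ & $\kappa_0$\\
\midrule
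Soft & $p_b-p_a$ & $B$ & $0$ & $0$\\
NHL & $D^0_{ab}$ & $CB$ & $0$ & $\kappa$\\
NHL & $D_{ab}$ & $CB$ & $2B\kappa^2$ & $0$\\
Hard & $\one_{[Y=b]}-\one_{[Y=a]}$ & $1$ & $2B$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The first row gives the Soft bound. The next two add terms of order $\kappa\alpha$ and $\kappa\sqrt{Bt}$, respectively. Since $\alpha\le B$, the last row gives $C(\sqrt{Bt}+t)$, which suffices when $t\le B$. When $t>B$, use the fact that every classifier has excess risk at most $B$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $r=(1-\gamma)B/10$ and $k=\lceil20/((1-\gamma)\beta)\rceil$, and assume $K\ge k+2$. Then $2/k\le\min\{r,\beta\}$. We use weight vectors $w$ supported on $\{1,\dots,k+2\}$ with
\[
w_1,w_2\in[r,5r],\qquad w_3,\dots,w_{k+2}\in[0,2/k],\qquad W=\sum_jw_j\ge1 .
\]
For any such vector, $p=w/W$ satisfies $p_1+p_2\le10r\le\min\{B,1-\gamma\}$, and $p_j\le\min\{\beta,p_1,p_2\}$ for $j\ge3$. So it is allowed in Lemma~\ref{lem:lower}. For $u\in[2r,4r]$ and $|\xi|\le r$, one example is
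\[
p(u,\xi)=\Big(u+\xi,\ u-\xi,\ \frac{1-2u}k,\ \dots,\ \frac{1-2u}k\Big).
\]
Let $\phi(u)=r^{-1/2}\cos\frac{\pi(u-3r)}{2r}$ on $[2r,4r]$, and $\phi=0$ elsewhere. Then $\phi^2$ is a probability density, $\phi$ is absolutely continuous, and $\|\phi'\|_2=\pi/(2r)$. None of the calculations below is affected by renaming the classes.

\textbf{Soft.}
Under $\mu_\sigma$, let $p=p(3r,\xi)$, where $\xi$ equals $\sigma r$, $-\sigma r$ and $0$ with probabilities $\omega(1+\eta)/2$, $\omega(1-\eta)/2$ and $1-\omega$. Then
\[
g=2r\omega\eta,\qquad \E(\sigma(p_2-p_1))_+=r\omega(1-\eta),\qquad H^2(Q_+,Q_-)\le2\omega\eta^2 .
\]
Taking $\omega=t/8$ and $\eta=1$ in Lemma~\ref{lem:lower} gives $\M_{\rm Soft}\ge cBt$. If $\alpha\ge Bt$, taking $\omega=\alpha/B$ and $\eta=\sqrt{t/(8\omega)}$ gives $\M_{\rm Soft}\ge c\sqrt{\alpha Bt}$. If $\alpha<Bt$, the first bound already implies the second.

\textbf{Conf.}
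Let $s=\min\{r,\sqrt{rt}/10\}$ and $s'=\min\{s,\alpha\}/2$. Under $\mu_\sigma$, let $p=p(u,\xi)$, where $u$ has density $\phi^2$ and, independently, $\xi$ is uniform on $\{\sigma s,-\sigma s'\}$. Then $g=s-s'\ge s/2$ and $\E(\sigma(p_2-p_1))_+=s'\le\alpha/2$.

The ranking reveals only the sign of $\xi$, which is uniform and independent of $u$ under both priors. So $Q_+$ and $Q_-$ coincide on $\{Y\ge3\}$. For a given sign and $Y=1$ or $Y=2$, the confidence $v$ has subprobability density $\frac12v\,\phi(v-\xi)^2$ or $\frac12v\,\phi(v+\xi)^2$, respectively. Here $v\le5r$, and the values of $\xi$ under the two priors differ by at most $s$. Summing over these four cases,
\[
H^2(Q_+,Q_-)\le4\cdot\frac{5r}2\cdot s^2\|\phi'\|_2^2\le\frac{25s^2}r\le\frac t4 .
\]
Hence $\M_{\rm Hard}\ge\M_{\rm Conf}\ge s/8\ge c\min\{B,\sqrt{Bt}\}$.

\textbf{NHL.}
Since $\M_{\rm NHL}\ge\M_{\rm Soft}$, only the exponential term remains. Let $s=\min\{r,\alpha/4,\sqrt{rt/800}\}$. Because $\alpha\le B$, we have $s\ge c\min\{\alpha,\sqrt{Bt}\}$.

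Under a base measure $\tilde\mu$, let $u$ have density $\phi^2$. Independently, let $w_3,\dots,w_{k+2}$ be i.i.d., equal to $1/k$ with probability $2/3$ and to $2/k$ with probability $1/3$. Put
\[
\chi=(-1)^{|\{j\ge3:\,w_j=2/k\}|},\qquad \xi=\sigma\chi s,\qquad w_1=u+\xi,\qquad w_2=u-\xi .
\]
The total weight $W\in[1,3]$ does not depend on $\sigma$. Let $\overline W=\E_{\tilde\mu}W$, and let $\mu_\sigma$ be the law of $p=w/W$ under $(W/\overline W)\,d\tilde\mu$. Since $\E_{\tilde\mu}\chi=3^{-k}$,
\[
g=2s\,3^{-k}/\overline W,\qquad |p_1-p_2|\le2s\le\alpha/2 .
\]

It suffices to bound the Hellinger distance for $(Y,w_{-\{Y\}})$, which determines $(Y,q)$. On the event $Y=j$, the underlying variables have subprobability law $(w_j/\overline W)\,d\tilde\mu$.

If $j\ge3$, the factor $w_j$ makes the two values of $w_j$ equally likely. Then $\xi$ is a uniform sign times $s$, independent of $u$ and of the other weights with index at least $3$. The two laws therefore coincide on $\{Y\ge3\}$.

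If $j=1$, fix $w_3,\dots,w_{k+2}$. Apart from the $\tilde\mu$-probability of these weights, the subprobability density of $v=w_2$ is $A_\xi(v)^2/\overline W$, where $A_\xi(v)=\sqrt{v+2\xi}\,\phi(v+\xi)$. Changing $\sigma$ replaces $\xi$ by $-\xi$. For every $|\xi|\le r$, we have $v+2\xi\in[r,5r]$ on the support of $A_\xi$, so
\[
\|\partial_\xi A_\xi\|_2\le r^{-1/2}+\sqrt{5r}\,\|\phi'\|_2\le5r^{-1/2}.
\]
This case contributes at most $\|A_s-A_{-s}\|_2^2\le100s^2/r$, and the case $j=2$ is symmetric. Thus $H^2(Q_+,Q_-)\le200s^2/r\le t/4$. Lemma~\ref{lem:lower} gives
\[
\M_{\rm NHL}\ge s\,3^{-k}/6\ge c\,e^{-C/\beta}\min\{\alpha,\sqrt{Bt}\}.
\]
Averaging this bound with the Soft bound completes the proof.
\end{proof}

\section{Limitation}

We assume that the non-hard-labeled distribution is reported exactly. The simulation results require all class probabilities to be small. Theorem~\ref{thm:rates} allows a bounded number of dominant classes, but its constants depend on $(h,\gamma)$, and the two constants in its exponential term are not matched. The condition $K\ge\beta^{-3}$ in Theorem~\ref{thm:annot} has not been optimized. We make no claim that \eqref{eq:learner} can be computed efficiently for a general class $\F$. Finally, the lower bounds are worst-case statements with $\alpha>0$, so they do not exclude gains from confidences or rankings on particular distributions, such as the gains observed in \cite{su}.

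\end{document}
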